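# Posterior Averaging of an Orthogonal Score Breaks the √n Barrier in Logistic Regression with a Binary Treatment

Claude

*Autonomous unpublished manuscript*

## Abstract

Ojha and Narisetty (2024) proposed a conditional posterior for a log-odds ratio that evaluates an orthogonal score at posterior draws of the nuisance parameters. They suggested that using many draws might be better than using one estimate. We prove that it is: the draws cancel the second-order bias of the score.

Suppose that the outcome and the binary treatment follow logistic models with bounded log odds, and that $p$ covariates receive flat or sufficiently diffuse Gaussian priors. We obtain a Bernstein–von Mises theorem and nominal coverage for every fixed design whose leverages satisfy $\sum_iq_i^2=o(\sqrt n)$ and $\max_iq_i=o(1/\log n)$. When the leverages are comparable, this allows $p=o(n^{3/4})$. On the same designs, for an effect bounded away from zero, the plug-in version and every tempered version have nominal coverage only if $p=o(\sqrt n)$. A stratified example shows that the exponent $3/4$ is sharp for the procedure.

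Under restricted eigenvalue conditions, and at the cost of a logarithmic factor, the model may also contain $d\gg n$ bounded covariates with $o(\sqrt n/\log d)$ nonzero coefficients. These receive a spike-and-slab prior and need no minimum signal strength.

*Keywords:* Bernstein–von Mises theorem, cut posterior, incidental parameters, leverage, variance-weighted projection.

## 1 Introduction

### 1.1 A Motivating Example

Suppose that a study of diabetes and kidney disease recruits $m$ patients at each of $p$ clinics, so that $n=pm$. Each clinic has its own disease rate and its own prevalence of diabetes. The target is the common log-odds ratio $\theta_0$.

Three analyses are natural. The first reports the ordinary posterior under flat priors. The second uses a Neyman orthogonal score, with the clinic effects fixed at their maximum likelihood estimates. The third uses the same score, evaluated at posterior draws of the clinic effects. In the setting of Section 5, to leading order in $\theta_0$ and $1/m$, their centers are displaced by

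$$
2\theta_0/m,\qquad \theta_0/m,\qquad 2\theta_0/m^2 .
$$

The standard error is of order $n^{-1/2}$. The first two analyses therefore fail when $p$ reaches order $\sqrt n$, while the third survives until $n^{3/4}$. Yet the third differs from the second only in using *noisier* nuisance values. This paper shows that the improvement does not depend on stratification.

### 1.2 Problem Formulation

Let $Z_1,\dots,Z_n\in\mathbb R^d$ be fixed and let $\mu(t)=e^t/(1+e^t)$. We observe independent binary pairs $(X_i,Y_i)$ with

$$
P(X_i=1)=\pi_i=\mu(Z_i^T\gamma_0),\qquad P(Y_i=1\mid X_i)=\mu(\theta_0X_i+Z_i^T\beta_0).\tag{1.1}
$$

A prespecified set $S$ of $p$ covariates is always adjusted for, and no sparsity is assumed on it. The other covariates, if there are any, may far outnumber the observations. We ask how large $p$ can be before credible intervals for $\theta_0$ lose frequentist coverage.

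### 1.3 Literature Review

Conditional posteriors built on orthogonal scores were introduced by Wu, Narisetty and Yang (2023) for linear models and by Ojha and Narisetty (2023) for logistic models. Ojha and Narisetty (2024) treated binary $X$ through a variance-weighted projection. Their theorem assumes $s^2\log(d\vee n)=o(\sqrt n)$ for $s$ nonzero coefficients, and they remark that an eigenvalue condition relaxes this to $s\log(d\vee n)=o(\sqrt n)$. They also compare their use of many nuisance draws to integrated likelihood, and offer this as an intuition for its good empirical behavior. Yiu et al. (2025) make a similar suggestion about their one-step posterior.

The theory in these papers does not explain such an advantage. Like that of Belloni, Chernozhukov and Wei (2016), Chernozhukov et al. (2018) and Javurek et al. (2026), it makes the second-order remainder negligible through a fast nuisance rate. With $p$ free coefficients in (1.1), that requires $p=o(\sqrt n)$.

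The same barrier is familiar for maximum likelihood (Portnoy, 1988) and for Bernstein–von Mises theorems in generalized linear models (Katsevich, 2025; Li and Lu, 2026). Sur and Candès (2019) and Sáenz and Sur (2026) describe the different limits that arise for random designs with $p$ proportional to $n$. Explicit corrections can cross the barrier. Lin et al. (2024) show that the jackknife does so for Z-estimators, including logistic regression, up to $p\approx n^{2/3}$ under i.i.d. sampling and tail conditions. Higher-order constructions go further in other settings (Koltchinskii, 2022; Bonhomme, Jochmans and Weidner, 2024).

The closest precedent for our mechanism concerns models with separate nuisance parameters in each stratum. There, suitably integrated likelihoods and moments remove the leading bias (Woutersen, 2002; Severini, 2007; Arellano and Bonhomme, 2009; De Bin, Sartori and Severini, 2015). The threshold $n^{3/4}$ appears for modified profile likelihood in Sartori (2003). The stratified arguments rely on a posterior that factors into pieces of fixed dimension, which a general design does not provide.

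### 1.4 Our Contributions

We show that the conditional posterior of Ojha and Narisetty corrects its own second-order bias, with no sample splitting and no bias estimate. The cancellation happens at posterior temperature one and at no other (Theorem 1). It persists alongside a high-dimensional sparse component (Theorem 2). The resulting range of $p$ is sharp for the procedure (Theorem 3). All of this rests on an expansion that holds for any smooth orthogonal score in model (1.1) (Theorem 4).

The difficulty is that, in this range, the nuisance posterior need not be close to a Gaussian law in total variation, and we have no uniform control of the fitted log odds. We couple it to a Gaussian process by Langevin dynamics and measure the discrepancy with a Huber loss. This allows the condition on $Z_S$ to involve leverages alone.

Section 2 describes the procedure and Section 3 gives the main result. Section 4 treats sparse priors, Section 5 sharpness, and Section 6 general scores. The proofs are in the Appendix.

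## 2 Bayesian Conditional Posterior for Inference

### 2.1 Notations

Write $\tilde\theta$ for the preliminary copy of the treatment effect, and put

$$
\xi=(\tilde\theta,\beta_S,\gamma_S),\qquad \delta=(\beta_{S^c},\gamma_{S^c}),\qquad \bar\delta=\delta-\delta_0 .
$$

The prior on $\xi$ is $\mathcal N(0,\tau^2\mathrm{Id})$, where $\tau=\infty$ denotes the flat prior. The variance-weighted projection is

$$
h(t,b,g)=\frac{\mu(g)\mu'(t+b)}{\mu(g)\mu'(t+b)+\{1-\mu(g)\}\mu'(b)} .
$$

### 2.2 Formulation of the Conditional Posteriors

Fix a temperature $a\ge0$ and a prior density $\varphi$ for $\theta$.

**S1.** Draw $\delta$ from a data-dependent distribution, such as its marginal posterior. This step is absent when $S^c$ is empty.

**S2.** Given $\delta$, draw $\xi$ from the density proportional to $(\text{prior}\times\text{likelihood})^{1/a}$. For $a=0$, take the mode.

**S3.** Set $h_i=h(\tilde\theta,Z_i^T\beta,Z_i^T\gamma)$ and $\phi_i=\tilde\theta h_i+Z_i^T\beta$. Draw $\theta$ from the density proportional to $\varphi(\theta)e^{L(\theta)}$, where

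$$
L(\theta)=\sum_i\Big[Y_i\{(X_i-h_i)\theta+\phi_i\}-\log\big(1+e^{(X_i-h_i)\theta+\phi_i}\big)\Big].
$$

Let $\Pi_a$ be the resulting law of $\theta$ given the data. With $a=1$ and the marginal posterior in S1, this is the procedure of Ojha and Narisetty (2024). The case $a=0$ is its plug-in version. Under our assumptions, S2 is well defined with probability tending to one.

## 3 Theoretical Guarantees

### 3.1 Notations and Definitions

Let $\mu_{xi}=\mu(\theta_0x+Z_i^T\beta_0)$ and $h_{0i}=h(\theta_0,Z_i^T\beta_0,Z_i^T\gamma_0)$. Define

$$
w_i=E\,\mathrm{Var}(Y_i\mid X_i),\qquad \iota_i=w_ih_{0i}(1-h_{0i}),\qquad \sigma_n^{-2}=\sum_i\iota_i .
$$

The oracle estimator is

$$
\hat\theta_0=\theta_0+\sigma_n^2\sum_i(X_i-h_{0i})\{Y_i-\mu(\theta_0X_i+Z_i^T\beta_0)\}.
$$

The leverages and their weighted versions are

$$
q_i=Z_{iS}^T(Z_S^TZ_S)^{-1}Z_{iS},\qquad \kappa_i=Z_{iS}^T\Big(\sum_kw_kZ_{kS}Z_{kS}^T\Big)^{-1}Z_{iS}.
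$$

The second-order bias is governed by

$$
\Delta_n=\sigma_n^2\sum_i\iota_i(\mu_{1i}-\mu_{0i})\kappa_i .
$$

Finally, $\nu_n=\sqrt{n\log(d\vee n)}$, and $V$ collects the errors $Z_{S^c}(\beta-\beta_0)_{S^c}$ and $Z_{S^c}(\gamma-\gamma_0)_{S^c}$. Probability statements cover both the data and the draws.

### 3.2 Assumptions/Regularity Conditions

**A1.** *Bounded log odds.* Model (1.1) holds, and $|\theta_0|$, $|Z_i^T\beta_0|$ and $|Z_i^T\gamma_0|$ are at most a constant $M_0$.

**A2.** *Leverage.* $Z_S$ has rank $p$, $\max_iq_i\log n\to0$, and $Q_n=\sum_iq_i^2=o(\sqrt n)$.

**A3.** *Diffuse prior.* $\lambda_n=\tau^{-2}\{1+\|\xi_0\|^2+\mathrm{tr}(Z_S^TZ_S)^{-1}\}=o(\sqrt n)$.

**A4.** *Remaining covariates.* $|Z_{ik}|\le M_0$ for $k\notin S$, and $\log d=o(n)$.

**A5.** *Concentration of $\delta$.* $\nu_n\|\bar\delta\|_1+\|V\|^2=o_P(\sqrt n)$.

**A6.** *Prior on $\theta$.* $\varphi$ is a fixed, bounded, continuous and positive density.

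If $q_i\le Cp/n$, then A2 follows from $p=o(n^{3/4})$. Assumption A3 is automatic for the flat prior. Assumptions A4 and A5 impose nothing when $S^c$ is empty, and Section 4 proves A5 for a concrete prior. Unlike Ojha and Narisetty (2024), we explicitly assume bounded log odds and an exactly logistic propensity.

Under A1, we have $\sigma_n\asymp n^{-1/2}$ and $\kappa_i\asymp q_i$. Since $\sum_iq_i=p$, it follows that, for every design,

$$
|\Delta_n|\asymp|\theta_0|\,p/n .\tag{3.1}
$$

### 3.3 Main Results

**Theorem 1 (Bernstein–von Mises).** *Suppose A1–A6 hold and fix $a\ge0$. If $(1-a)\Delta_n=O(n^{-1/2})$, which is automatic for $a=1$, then*

$$
\big\|\Pi_a-\mathcal N\big(\hat\theta_0+(1-a)\Delta_n,\ \sigma_n^2\big)\big\|_{TV}\xrightarrow{P}0 .
$$

Write $z=\Phi^{-1}(1-\alpha/2)$ and $\mathcal C(x)=\Phi(z-x)-\Phi(-z-x)$.

**Corollary 1.** *Under A1–A6, for any fixed $a\ge0$, the equal-tailed $(1-\alpha)$ credible interval of $\Pi_a$ covers $\theta_0$ with probability*

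$$
\mathcal C\big((1-a)\Delta_n/\sigma_n\big)+o(1).
$$

*For $a=1$, coverage therefore tends to $1-\alpha$. For $a\ne1$ and $\liminf|\theta_0|>0$, it tends to $1-\alpha$ if and only if $p=o(\sqrt n)$, and it tends to zero if $p/\sqrt n\to\infty$.*

The design and the parameters may vary with $n$, so these conclusions are uniform over classes on which the assumptions hold uniformly. Posterior averaging replaces the usual requirement $\sum_iq_i=o(\sqrt n)$ by $\sum_iq_i^2=o(\sqrt n)$.

## 4 Prior Specification

We now allow $d\gg n$. Independently of $\xi$ and of one another, each coordinate of $\delta$ is zero with probability $1-1/d$. Otherwise it has the Laplace distribution with rate $\Lambda=C_1\nu_n$. We use one further condition.

**A7.** *Restricted eigenvalues.* There are constants $c_0,C_0>0$ such that, for all $u\in\mathbb R^d$,

$$
n^{-1}\|Zu\|_1\ge c_0\|u_{S^c}\|_2-C_0\frac{\nu_n}{n}\|u_{S^c}\|_1,
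$$

$$
n^{-1/2}\|Z_{S^c}u_{S^c}\|_2\le C_0\|u_{S^c}\|_2+C_0\frac{\nu_n}{n}\|u_{S^c}\|_1 .
$$

These conditions are of a standard type. They hold with probability tending to one for independent random signs when $p+\log d=o(n)$, by the Khintchine and contraction inequalities and the usual sparse eigenvalue bound. Such designs also have $q_i\le2p/n$.

**Theorem 2.** *Suppose A1–A4, A6 and A7 hold, $\delta_0$ has at most $s\ge1$ nonzero entries, and*

$$
s\log(d\vee n)+(Q_n+\lambda_n)\log n=o(\sqrt n).
$$

*If $C_1$ is a sufficiently large constant, depending only on $M_0,c_0,C_0$, then the marginal posterior of $\delta$ satisfies A5. Consequently $\|\Pi_1-\mathcal N(\hat\theta_0,\sigma_n^2)\|_{TV}\to0$ in probability, and the credible intervals have asymptotically nominal coverage.*

With comparable leverages and a flat prior on $\xi$, the theorem permits $o(n^{3/4}/\sqrt{\log n})$ unrestricted coefficients together with $o(\sqrt n/\log(d\vee n))$ sparse ones. The sparse coefficients may be arbitrarily weak.

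## 5 Sharpness in a Stratified Design

Let $d=p$ and $n=pm$, and let $Z_i$ indicate membership in one of $p$ strata of size $m$. Take $\beta_0=\gamma_0=0$ and a flat prior on $\xi$. Here $Q_n=n/m^2$.

**Theorem 3.** *Suppose A6 holds and $m/\log n\to\infty$. There is $\theta_*>0$ such that, for each fixed $0<|\theta_0|\le\theta_*$, there are nonzero constants $k_1,k_2$ with the following properties.*

1. *An ordinary posterior draw satisfies $\tilde\theta-\theta_0=\{k_1+o(1)\}/m+O_P(n^{-1/2})$.*
2. *The credible interval of $\Pi_1$ has coverage $\mathcal C\big(\{k_2+o(1)\}\sqrt n/m^2\big)+o(1)$.*

*In particular, the coverage of $\Pi_1$ tends to $1-\alpha$ if and only if $p=o(n^{3/4})$.*

## 6 A Generalized Expression of the Cancellation

For $u\in\mathbb R^3$, put $(t,b,g)=(\theta_0,Z_j^T\beta_0,Z_j^T\gamma_0)+u$ and

$$
\ell_j(u)=Y_j(tX_j+b)-\log(1+e^{tX_j+b})+X_jg-\log(1+e^g).
$$

Let $E_u$ denote expectation under this likelihood. The nuisance draw enters observation $j$ through

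$$
U_j=\big(\tilde\theta-\theta_0,\ Z_j^T(\beta-\beta_0),\ Z_j^T(\gamma-\gamma_0)\big).
$$

Stack these vectors as $U=A(\xi-\xi_0)+V\in\mathbb R^{3n}$, so that $A^TA=\mathrm{diag}(n,Z_S^TZ_S,Z_S^TZ_S)$. Let $\mathcal I$ be block diagonal with blocks $-E\nabla^2\ell_j(0)$, and set

$$
J=A^T\mathcal IA,\qquad H=AJ^{-1}A^T .
$$

**Theorem 4.** *Suppose A1–A5 hold and fix $a\ge0$. Let $\psi_j(u)$ be a function of $(X_j,Y_j,u)$ whose derivatives in $u$ of orders one to four are uniformly bounded. Suppose that $E_u\nabla\psi_j(u)=0$ whenever $u_1=0$. With $K_j=E\nabla^2\psi_j(0)$,*

$$
\sum_j\psi_j(U_j)=\sum_j\psi_j(0)+\frac{a-1}{2}\sum_j\mathrm{tr}(H_{jj}K_j)+o_P(\sqrt n).
$$

*Moreover, $\sum_j\min(|U_j|,1)=o_P(n)$.*

The factor $(a-1)/2$ has three sources. Using the same data for the nuisance fit and for the score contributes $-1$. The curvature of the score contributes $1/2$ through sampling error and $a/2$ through posterior spread. Sample splitting would discard the negative term, and plugging in an estimate discards the last one.

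## 7 Conclusion

In model (1.1), a first-order orthogonal score becomes second-order accurate when it is evaluated at posterior draws from the same sample. This proves the advantage that Ojha and Narisetty anticipated and determines its extent. The exponent $3/4$ is the limit of their procedure; we do not claim that it limits all procedures. Our results do not cover a misspecified propensity, a data-driven choice of $S$, or the continuous spike-and-slab prior used in their simulations.

## Appendix A: Technical Lemmas and Proofs

### A.1 Additional Notations and Definitions

Assumptions A1–A4 are in force except in the proof of Theorem 3. Constants $c,C>0$ may change between lines. A vector $x\in\mathbb R^{3n}$ has blocks $x_j\in\mathbb R^3$, and we write $\|x\|_1=\sum_j|x_j|$ and $\|x\|_\infty=\max_j|x_j|$.

**Huber loss.** Let $\rho(t)=\min(t^2,|t|)$ and $\varrho(x)=\sum_j\rho(|x_j|)$. The function $\rho$ is within a factor two of the convex Huber function. Hence

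$$
\rho(t+t')\le4\rho(t)+4\rho(t'),\qquad n\rho\Big(n^{-1}\sum_j|t_j|\Big)\le2\sum_j\rho(t_j).\tag{A.1}
$$

For $x,y\ge0$ and $\eta>0$, separating the cases $x\le1$ and $x>1$ gives

$$
xy\le\eta\rho(x)+y^2/(4\eta)+xy\,1\{y>\eta\}.\tag{A.2}
$$

If a function has bounded first and second derivatives, its first-order Taylor remainder at increment $x$ is at most $C\rho(|x|)$.

**The likelihood.** The function $\ell(u)=\sum_j\ell_j(u_j)$ is concave, and each $\ell_j$ has bounded derivatives of every positive order. Write

$$
\nabla\ell(u)=\dot\ell-\mathcal Iu+\Omega u+R(u),\qquad \dot\ell=\nabla\ell(0),\quad \Omega=\nabla^2\ell(0)+\mathcal I .\tag{A.3}
$$

The blocks of $\dot\ell$ and $\Omega$ are independent across $j$, bounded and centered, and $\mathrm{Cov}(\dot\ell)=\mathcal I$. Also $|R_j(u)|\le C|u_j|^2$.

**Leverage bounds.** Put $r_j=q_j+1/n$, $\bar p=\sum_jr_j=p+1$ and $Q=\sum_jr_j^2$. By A2,

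$$
Q+\sqrt{\bar p\log n}=o(\sqrt n).
$$

By A1, the eigenvalues of $\mathcal I$ lie in $[c,C]$. Thus $H\preceq CA(A^TA)^{-1}A^T$, and the diagonal blocks of the latter projection are $\mathrm{diag}(1/n,q_j,q_j)$. Consider $M=HKH$, with $K$ deterministic, block diagonal and bounded. This includes $H=H\mathcal IH$. Since $H^2\preceq CH$,

$$
\|M\|\le C,\qquad \sum_k(|M_{jk}|^2+|M_{kj}|^2)\le Cr_j,\qquad |M_{jk}|\le C\sqrt{r_jr_k}.\tag{A.4}
$$

**Fields.** Let $\zeta_t$, $t\in\mathbb R$, be the stationary solution of

$$
d\zeta=-\zeta\,dt+\sqrt{2a}\,\mathcal I^{1/2}dW,
$$

independent of the data. Its blocks are independent and $\zeta_t\sim\mathcal N(0,a\mathcal I)$. *Site* $j$ consists of $(X_j,Y_j)$ and the $j$th block of this process. We use three terms.

- A *field* is a sum of boundedly many vectors $M\varepsilon$. Here $M$ is as in (A.4), and each $\varepsilon_j$ is a centered function of site $j$ with bounded sub-Gaussian norm.
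- A vector $N$ is *sub-Gaussian* if $E e^{\langle x,N\rangle}\le e^{C\|x\|^2}$ for all $x$.
- A vector $y$ is *small* if $E\|y\|^2\le CQ$ and, for all fixed $\eta,k>0$, $E[\|y\|_\infty^21\{\|y\|_\infty>\eta\}]=O(n^{-k})$.

Sums and bounded linear images of sub-Gaussian vectors are sub-Gaussian, so fields are sub-Gaussian. If $N$ is sub-Gaussian, then $(HN)_j$ has sub-Gaussian norm at most $C\sqrt{r_j}$. Since $\max_jr_j\log n\to0$, the vector $HN$ satisfies the tail condition in the definition of small vectors. In particular, every field does. If $|y_j|\le C|F_j||F'_j|$ for fields $F,F'$, then $y$ is small.

Write $E_*$ for expectation given the data. For sub-Gaussian $N$, let $\mathfrak m(N)$ be the largest absolute inner product of $N$ with a column of the map $\bar\delta\mapsto V$. By A4, $E\exp\{\mathfrak m(N)^2/(Cn)\}\le4d$. The inequalities of Jensen and Markov then give

$$
|\langle N,V\rangle|\le\mathfrak m(N)\|\bar\delta\|_1,\qquad E\mathfrak m(N)\le C\nu_n,\qquad P\{E_*\mathfrak m(N)\le C\nu_n\}\to1 .\tag{A.5}
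$$

### A.2 Auxiliary Lemmas

**Lemma 1.** *(a) Let $F$ be a field and let $\Xi$ be block diagonal, with $\Xi_j$ a bounded centered function of $(X_j,Y_j)$. Then $\Xi F=y+N$, where $y$ is small, $N$ is sub-Gaussian and $A^TN=0$.*

*(b) Let $l\in\{2,3\}$, let $F^1,\dots,F^l$ be fields, and let $T_j$ be an $l$-linear form whose coefficients are bounded functions of $(X_j,Y_j)$. Then $\mathcal T=\sum_jT_j(F_j^1,\dots,F_j^l)$ has variance at most $C\bar p\log n$. If $l=3$, or if every $T_j$ is centered, then $|E\mathcal T|\le CQ$.*

*Proof.* By linearity, take each field to be a single term $M\varepsilon$.

(a) Write $\Xi F=D+N_0$, where $D_j=\Xi_jM_{jj}\varepsilon_j$. The vector $D$ is small by (A.4). For fixed $x$,

$$
\langle x,N_0\rangle=\sum_{j\ne k}x_j^T\Xi_jM_{jk}\varepsilon_k .
$$

The decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1) bounds every $L_r$ norm of this sum, $r\ge1$, by a universal constant times the same norm with $\varepsilon$ replaced by an independent copy. Given $\Xi$, the decoupled sum has sub-Gaussian norm at most $C\|x\|$. As $N_0$ is centered, it is sub-Gaussian.

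Terms belonging to different unordered pairs $\{j,k\}$ are uncorrelated. Therefore

$$
E\|HN_0\|^2\le C\sum_{i,j,k}|H_{ij}|^2|M_{jk}|^2\le CQ .
$$

So $HN_0$ is small. Take $y=D+\mathcal IHN_0$ and $N=(\mathrm{Id}-\mathcal IH)N_0$.

(b) Form $\mathcal T^{(k)}$ by deleting term $k$ and setting the $k$th block of every $\varepsilon$ to zero. It does not depend on site $k$, so the Efron–Stein inequality gives $\mathrm{Var}\,\mathcal T\le\sum_kE(\mathcal T-\mathcal T^{(k)})^2$.

Expand $\mathcal T-\mathcal T^{(k)}$ in the increments $M_{jk}\varepsilon_k$. By (A.4), the deleted term and the terms with at least two increments have $L_2$ norm at most $Cr_k$. Each of the $l$ terms with one increment has the form $\pm\langle\varepsilon_k,(M^Tx)_k\rangle$. Here $x_j$ is $T_j$ evaluated at the other fields, so $x$ does not vary with $k$ and $E\|x\|^4\le C\bar p^2$. The sum over $k$ of the squares of such a term is at most $C\max_k|\varepsilon_k|^2\|x\|^2$, whose expectation is at most $C\bar p\log n$. This proves the variance bound.

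For the mean, split each $F_j$ into $M_{jj}\varepsilon_j$ and a centered part independent of site $j$. If $l=2$ and $T_j$ is centered, only the product of the two diagonal parts has nonzero mean, and that mean is $O(r_j^2)$. If $l=3$, the terms containing a diagonal part contribute $O(r_j^2)$. In the remaining term, the three factors must come from the same site. Its total contribution is at most

$$
C\sum_{j,k}|M^1_{jk}||M^2_{jk}||M^3_{jk}|\le C\sum_{j,k}(r_j+r_k)(|M^2_{jk}|^2+|M^3_{jk}|^2)\le CQ .\qquad\square
$$

**Lemma 2 (Curvature).** *With probability tending to one, the following holds simultaneously for all $\bar\delta$, all $B=V+Av$ and all $\|x\|_\infty\le1$:*

$$
\langle B,\nabla\ell(x+B)-\nabla\ell(x)\rangle\le-c\varrho(B)+C\nu_n\|\bar\delta\|_1 .
$$

*Proof.* Write $B_j=(t,b_j,g_j)$ and $u_j=X_jt+b_j$. For $x'$ in a bounded interval, $u\{\mu(x'+u)-\mu(x')\}\ge c\rho(u)$. The left side is therefore at most $-c\sum_j\{\rho(u_j)+\rho(g_j)\}$. It remains to control $t$.

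Let $P_S$ project onto the columns of $Z_S$, and put $\chi=(\mathrm{Id}-P_S)(X-\pi)$. By Hoeffding's inequality, with probability tending to one,

$$
\max_j|\chi_j|\le2,\qquad \max_{k\notin S}|\chi^TZ_{\cdot k}|\le C\nu_n .
$$

Also,

$$
\chi^TX=\|X-\pi\|^2-\|P_S(X-\pi)\|^2+\chi^T\pi .
$$

The first term is at least $cn$ by A1. The others are $O_P(p)$ and $O_P(\sqrt n)$, so $\chi^TX\ge cn$ with probability tending to one. Since $\chi^TZ_S=0$, taking the inner product of $u$ with $\chi$ gives

$$
n|t|\le C\sum_j|u_j|+C\nu_n\|\bar\delta\|_1 .
$$

By (A.1), $n\rho(t)\le C\sum_j\rho(u_j)+C\nu_n\|\bar\delta\|_1$. Finally, $\rho(|B_j|)\le C\{\rho(t)+\rho(u_j)+\rho(g_j)\}$. $\square$

Define the Gaussian-type approximation to the draw by

$$
\Gamma_t=H(\dot\ell+\zeta_t),\qquad \xi_t^*=\xi_0+J^{-1}A^T(\dot\ell+\zeta_t).
$$

By (A.3) and Lemma 1(a),

$$
\nabla\ell(\Gamma)=-\mathcal IH\zeta+y+N,\tag{A.6}
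$$

where $y$ is small, $N$ is sub-Gaussian and $A^TN=0$. The vector $N$ includes $(\mathrm{Id}-\mathcal IH)\dot\ell$. Let $\Gamma^0,\xi^0,y^0$ be the corresponding objects with $\zeta=0$. Note that $\tau^{-2}E\|\xi^*\|^2\le C\lambda_n$.

Below, $\mathcal E$ is the event of Lemma 2 intersected with finitely many further events specified in the next two proofs. It depends only on the data, and $P(\mathcal E)\to1$.

**Lemma 3.** *On $\mathcal E$, step S2 is well defined for every $\delta$, and $E_*\|U\|_1^2\le Cn^2(1+\|\bar\delta\|_1)^2$.*

*Proof.* With $c$ from Lemma 2, include in $\mathcal E$ the conditions $\|\Gamma^0\|_\infty\le1$, $\|y^0\|_\infty\le c/2$ and $\tau^{-2}\|\xi^0\|^2\le n$. Let $f(\xi)=\ell(U)-\|\xi\|^2/(2\tau^2)$ and write $\xi=\xi^0+v$. By (A.6),

$$
v^T\nabla f=\langle Av,\nabla\ell(\Gamma^0+V+Av)-\nabla\ell(\Gamma^0)+y^0\rangle-\tau^{-2}v^T(\xi^0+v).
$$

Use Lemma 2, boundedness of $\nabla\ell_j$, $\|V\|_1\le Cn\|\bar\delta\|_1$ and $\varrho(x)\ge\|x\|_1-n$. They give

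$$
v^T\nabla f\le-\tfrac c2\|Av\|_1+Cn(1+\|\bar\delta\|_1).
$$

Thus $f$ eventually decreases at least linearly along rays. It is strictly concave, because $\chi^TX>0$ shows that $X$ is not in the column space of $Z_S$. Its mode is therefore unique, and $e^{f/a}$ is integrable for $a>0$.

Integration by parts gives $E_*v^T\nabla f=-a(2p+1)$, which also holds for $a=0$. Hence $E_*\|Av\|_1\le Cn(1+\|\bar\delta\|_1)$. Under a log-concave law, the second moment of a norm is at most a universal constant times its squared mean (Borell, 1974). The claim follows. $\square$

**The coupling.** We use the synchronous coupling familiar from sampling theory (see Durmus and Moulines, 2019). Fix data in $\mathcal E$ and fix $\delta$. Drive

$$
d\xi=J^{-1}\nabla f(\xi)\,dt+\sqrt{2a}\,J^{-1}A^T\mathcal I^{1/2}dW
$$

with the same Brownian motion as $\zeta$. The law in S2 is invariant for this equation, and the drift is Lipschitz. Start $(\xi,\zeta)$ from the product of the two invariant laws. The time-averaged joint laws have fixed marginals, so they are tight, and any limit is invariant. We work with the resulting stationary process on $\mathbb R$. The conditional law of $\zeta$ is the same for all data and all $\delta$.

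Set $v=\xi-\xi^*$ and $B=V+Av$, so that $U=\Gamma+B$. The Brownian terms cancel in $v$, and

$$
J\dot v=A^T\{\nabla\ell(U)+\zeta\}-\tau^{-2}\xi .\tag{A.7}
$$

Substituting (A.3) yields $\dot v=-v+J^{-1}[A^T\{\Omega U+R(U)-\mathcal IV\}-\tau^{-2}\xi]$. By stationarity,

$$
v_0=\int_{-\infty}^0e^tJ^{-1}\big[A^T\{\Omega U_t+R(U_t)-\mathcal IV\}-\tau^{-2}\xi_t\big]\,dt .\tag{A.8}
$$

If $x$ is a small vector or a field, Lemma 3 and Cauchy–Schwarz give

$$
E_*\big[\|B\|_1\|x\|_\infty1\{\|x\|_\infty>\eta\}\big]\le Cn(1+\|\bar\delta\|_1)\,\epsilon_x .\tag{A.9}
$$

Here $\epsilon_x^2=E_*[\|x\|_\infty^21\{\|x\|_\infty>\eta\}]$ depends only on the data, and $E\epsilon_x=O(n^{-k})$ for every $k$.

**Lemma 4 (Energy bound).** *There is a function $\mathcal R\ge0$ of the data, with $E\mathcal R\le C(1+Q+\lambda_n)$, such that on $\mathcal E$ and for every $\delta$,*

$$
E_*\varrho(B)+\tau^{-2}E_*\|\xi\|^2\le C(\mathcal R+\nu_n\|\bar\delta\|_1+\|V\|^2),\tag{A.10}
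$$

$$
E_*\langle V,\nabla\ell(U)\rangle+cE_*\varrho(B)\le\mathcal R+C\nu_n\|\bar\delta\|_1 .\tag{A.11}
$$

*Proof.* Let $\mathcal D=\nabla\ell(\Gamma+B)-\nabla\ell(\Gamma)$. By (A.6) and (A.7),

$$
v^TJ\dot v=\langle B-V,\mathcal D+y\rangle-\tau^{-2}v^T\xi .
$$

The left side is half the derivative of the stationary process $v^TJv$, so its mean is zero. Also, $-v^T\xi\le(\|\xi^*\|^2-\|v\|^2)/2$.

Apply Lemma 2 when $\|\Gamma\|_\infty\le1$, and concavity otherwise. This gives

$$
\langle B,\mathcal D\rangle\le-c\varrho(B)+C\nu_n\|\bar\delta\|_1+c\|B\|_11\{\|\Gamma\|_\infty>1\}.
$$

Bound $\langle B,y\rangle$ by (A.2) with $\eta=\min(c/2,1)$. Include $\epsilon_y,\epsilon_\Gamma\le1/n$ in $\mathcal E$ and use (A.9). We obtain

$$
E_*\langle V,\mathcal D+y\rangle+\frac c2E_*\varrho(B)+\frac{E_*\|v\|^2}{2\tau^2}\le\mathcal R+C\nu_n\|\bar\delta\|_1,
$$

where $\mathcal R=C(1+E_*\|y\|^2+\tau^{-2}E_*\|\xi^*\|^2)$.

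Since $|\mathcal D_j|\le C\min(|B_j|,1)$, we have

$$
|\langle V,\mathcal D+y\rangle|\le\tfrac c4\varrho(B)+C\|V\|^2+\|y\|^2 .
$$

This proves (A.10). For (A.11), use $\nabla\ell(U)=\mathcal D+y+N-\mathcal IH\zeta$ and $E_*\zeta=0$, and include in $\mathcal E$ the event of (A.5) for this $N$. $\square$

The last lemma passes from the score to the posterior. It uses only A1 and A6.

**Lemma 5.** *Suppose $\sum_j\min(|U_j|,1)=o_P(n)$ and, for a deterministic sequence $x_n$,*

$$
\sigma_nL'(\theta_0)=(\hat\theta_0-\theta_0)/\sigma_n+x_n+o_P(1).
$$

*If $x_n$ is bounded, then $\|\Pi_a-\mathcal N(\hat\theta_0+\sigma_nx_n,\sigma_n^2)\|_{TV}\to0$ in probability. In all cases, the coverage is $\mathcal C(x_n)+o(1)$.*

*Proof.* The first hypothesis implies $\tilde\theta-\theta_0=o_P(1)$. By Lipschitz continuity of the summands and the law of large numbers, $-\sigma_n^2L''(\theta_0)\to1$ in probability. Also $|L''|+|L'''|\le Cn$. With $T_n=\sigma_nL'(\theta_0)$, it follows that

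$$
L(\theta_0+\sigma_nt)-L(\theta_0)=T_nt-t^2/2+o_P(1)
$$

locally uniformly in $t$. Lindeberg's theorem gives $(\hat\theta_0-\theta_0)/\sigma_n\Rightarrow\mathcal N(0,1)$.

Suppose $x_n$ is bounded. Then $T_n=O_P(1)$, and concavity extends the expansion to an exponential bound on the tails. By A6, the law in S3 approaches the stated Gaussian law in total variation. That Gaussian law does not depend on the nuisance draw, so averaging over draws preserves the convergence. The interval covers exactly when $\Pi_a(\theta\le\theta_0)\in[\alpha/2,1-\alpha/2]$, which gives the coverage formula.

Suppose $x_n\to\infty$. On the scale $t$, concavity bounds the unnormalized mass of $\{t\le0\}$ by $C/T_n$. The mass of $[0,1]$ is at least $c$. Thus $\Pi_a(\theta\le\theta_0)\to0$ in probability, and coverage tends to zero. The case $x_n\to-\infty$ is symmetric, and subsequences cover the general case. $\square$

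### A.3 Proofs of the Theorems

**Proof of Theorem 4.** By A5, there is a deterministic $\eta_n=o(\sqrt n)$ such that $\nu_n\|\bar\delta\|_1+\|V\|^2\le\eta_n$ with probability tending to one. It suffices to bound the mean absolute error on $\mathcal E$ when $\delta$ is an arbitrary function of the data obeying this inequality. Indeed, the data take finitely many values, and we may select a nearly worst $\delta$ for each.

Call a quantity *negligible* if its mean absolute value on $\mathcal E$ is $o(\sqrt n)$, uniformly in the times involved. The following are negligible:

- $\varrho(B)$ and $\tau^{-2}\|\xi\|^2$, by (A.10);
- $\sum_j|y_j||B_j|$ for small $y$, and $\sum_j|F_j|\rho(|B_j|)$ for a field $F$, by (A.2) and (A.9);
- $\langle N,V\rangle$ for sub-Gaussian $N$, by (A.5);
- $\langle\Xi F,B\rangle$ for $\Xi,F$ as in Lemma 1(a), by that lemma and the preceding two items;
- $\mathcal T$ in Lemma 1(b), when $l=3$ or the forms are centered.

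The second assertion of the theorem already follows, because

$$
\sum_j\min(|U_j|,1)\le\|\Gamma\|_1+\sqrt{n\varrho(B)} .
$$

*Step 1: separating the coupling error.* Put $\dot\psi_j=\nabla\psi_j(0)$, $\Xi_j=\nabla^2\psi_j(0)-K_j$ and $N_1=\dot\psi+K\Gamma$. Orthogonality makes $\dot\psi$ centered, so $N_1$ is sub-Gaussian and $F=HN_1$ is a field. At time zero, Taylor expansion gives

$$
\sum_j\psi_j(U_j)=\sum_j\psi_j(\Gamma_j)+\langle N_1,B\rangle+\langle\Xi\Gamma,B\rangle+O\Big(\sum_j|\Gamma_j|^2|B_j|+\varrho(B)\Big).
$$

The last two terms are negligible.

*Step 2: the term linear in $B$.* By (A.8),

$$
\langle N_1,B\rangle=\langle N_1-\mathcal IF,V\rangle+\int_{-\infty}^0e^t\big\{\langle F,\Omega U_t+R(U_t)\rangle-\tau^{-2}(J^{-1}A^TN_1)^T\xi_t\big\}\,dt .
$$

The first term is negligible. So is the prior term, by Cauchy–Schwarz and

$$
\tau^{-2}E\|J^{-1}A^TN_1\|^2\le C\tau^{-2}\mathrm{tr}J^{-1}\le C\lambda_n .
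$$

Next, $\langle F,\Omega U_t\rangle=\langle F,\Omega\Gamma_t\rangle+\langle\Omega F,B_t\rangle$, and both parts are on the list above.

Finally, $R_j$ has bounded first and second derivatives, and $|\nabla R_j(u)|\le C|u_j|$. Therefore

$$
\begin{aligned}
\langle F,R(U_t)\rangle={}&\frac12\sum_j\nabla^3\ell_j(0)[F_j,\Gamma_{tj},\Gamma_{tj}]\\
&+O\Big(\sum_j|F_j|\big\{|\Gamma_{tj}|^3+|\Gamma_{tj}||B_{tj}|+\rho(|B_{tj}|)\big\}\Big).
\end{aligned}
$$

The sum $\sum_j|F_j||\Gamma_{tj}|^3$ has mean $O(Q)$, and the other terms are on the list. Hence $\langle N_1,B\rangle$ is negligible.

*Step 3: the bias.* Expanding at zero,

$$
\begin{aligned}
\sum_j\{\psi_j(\Gamma_j)-\psi_j(0)\}={}&\langle\dot\psi,\Gamma\rangle+\tfrac12\langle\Gamma,K\Gamma\rangle+\tfrac12\langle\Gamma,\Xi\Gamma\rangle\\
&+\tfrac16\sum_j\nabla^3\psi_j(0)[\Gamma_j,\Gamma_j,\Gamma_j]+O\Big(\sum_j|\Gamma_j|^4\Big).
\end{aligned}
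$$

The last three terms are negligible. Since $\langle\dot\psi,\Gamma\rangle=\langle H\dot\psi,\mathcal I\Gamma\rangle$, Lemma 1(b) shows that the first two differ negligibly from their means. As $\mathrm{Cov}(\Gamma)=(1+a)H$, those means add to

$$
\sum_j\mathrm{tr}\Big[H_{jj}\Big\{E(\dot\ell_j\dot\psi_j^T)+\frac{1+a}2K_j\Big\}\Big].
$$

Differentiate $E_u\nabla\psi_j(u)=0$ in $u_2$ and $u_3$. This shows that the second and third rows of $E(\dot\ell_j\dot\psi_j^T)$ equal those of $-K_j$. The first column of $H_{jj}$ has norm at most $C\sqrt{r_j/n}$. Replacing the first row as well therefore costs at most $C\sum_j\sqrt{r_j/n}\le C\sqrt{\bar p}$. The theorem follows. $\square$

**Proof of Theorem 1 and Corollary 1.** Let $\omega$ be smooth and compactly supported, with $\omega(x)=x$ on $[-1,1]$. With $(t,b,g)$ as in Section 6 and $h=h(t,b,g)$, set

$$
\psi_j(u)=(X_j-h)\big[Y_j-\mu\{\theta_0X_j+b+h\,\omega(t-\theta_0)\}\big].
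$$

Then $L'(\theta_0)=\sum_j\psi_j(U_j)$ whenever $|\tilde\theta-\theta_0|\le1$. The derivatives of $\psi_j$ are bounded, because

$$
\operatorname{logit}h=g+\log\mu'(t+b)-\log\mu'(b).
$$

At $t=\theta_0$, each first derivative of $\psi_j$ is a linear combination of $Y_j-\mu(\theta_0X_j+b)$ and $(X_j-h)\mu'(\theta_0X_j+b)$, with nonrandom coefficients. The first has mean zero under $E_u$. So does the second, since the definition of $h$ gives

$$
E_u\{(X_j-h)\mu'(\theta_0X_j+b)\}=0 .\tag{A.12}
$$

Theorem 4 therefore applies, and in particular $\tilde\theta-\theta_0=o_P(1)$.

We compute its trace. Entries involving $t$ contribute $O(\sqrt{\bar p})$, as in Step 3. The matrix $J$ is block diagonal between $(\tilde\theta,\beta_S)$ and $\gamma_S$, so $H_{jj}^{bg}=0$. Also $K_j^{gg}=0$.

Write $h_b=\partial h/\partial b$ at the truth. Differentiating (A.12) in $b$ gives $E\{(X_j-h)\mu''\}=h_bw_j$. The formula for $\operatorname{logit}h$ gives $h_b=-2h(1-h)(\mu_{1j}-\mu_{0j})$. Hence

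$$
K_j^{bb}=E\{2h_b\mu'-(X_j-h)\mu''\}=h_bw_j=-2\iota_j(\mu_{1j}-\mu_{0j}).
$$

The partitioned inverse formula gives $H_{jj}^{bb}\ge\kappa_j$ and

$$
\sum_jw_j(H_{jj}^{bb}-\kappa_j)\le J_{11}(J^{-1})_{11}\le C .
$$

Combining these facts,

$$
L'(\theta_0)=\sigma_n^{-2}\{\hat\theta_0-\theta_0+(1-a)\Delta_n\}+o_P(\sqrt n).\tag{A.13}
$$

Lemma 5 and (3.1) complete the proof. $\square$

**Proof of Theorem 2.** Take $a=1$, work on $\mathcal E$, and let $\mathcal L(\delta)=\int e^{f(\xi)}d\xi$ be the marginal likelihood.

The second and third coordinates of $B$ each have the form $Zu$, with $u_{S^c}$ the corresponding half of $\bar\delta$. Thus A7 and (A.1) imply

$$
\varrho(B)\ge cn\rho(\|\bar\delta\|_2)-C\nu_n\|\bar\delta\|_1 .
$$

Let $k(t)=\frac{d}{dt}\log\mathcal L(\delta_0+t\bar\delta)$. The quantity $tk(t)$ is the first term of (A.11), evaluated at $\delta_0+t\bar\delta$. Since $\rho(tx)\ge t^2\rho(x)$ for $t\in(0,1]$,

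$$
k(t)\le\mathcal R/t+C\nu_n\|\bar\delta\|_1-cnt\rho(\|\bar\delta\|_2).
$$

We also have the crude bound $|k(t)|\le Cn\|\bar\delta\|_1$. Integrate the crude bound over $[0,1/n]$ and the other over $[1/n,1]$. This gives

$$
\log\frac{\mathcal L(\delta)}{\mathcal L(\delta_0)}\le\mathcal R\log n+C\nu_n\|\bar\delta\|_1-cn\rho(\|\bar\delta\|_2).\tag{A.14}
$$

Choose $C_1\ge1$ so that $C\nu_n\le\Lambda/2$. The rest follows the pattern of Castillo, Schmidt-Hieber and van der Vaart (2015).

Write the prior as $e^{-\Lambda\|\delta\|_1}\mathfrak n(d\delta)$. Each factor of the product measure $\mathfrak n$ has mass $1-1/d$ at zero and density $\Lambda/(2d)$ elsewhere. Restrict to $\delta$ with the same support as $\delta_0$ and with entries within $1/(ns)$ of $\delta_0$. By the crude bound, the posterior normalizing constant is at least

$$
\mathcal L(\delta_0)\exp\{-\Lambda\|\delta_0\|_1-Cs\log(d\vee n)\}.
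$$

For every $\delta$, we have $\|\delta_0\|_1-\|\delta\|_1\le2\sqrt s\|\bar\delta\|_2-\|\bar\delta\|_1$. Since $\Lambda\sqrt s/n\to0$, inequality (A.2) gives

$$
2\Lambda\sqrt s\|\bar\delta\|_2\le\tfrac c2n\rho(\|\bar\delta\|_2)+Cs\log(d\vee n).
$$

Moreover, $\int e^{-\Lambda\|\bar\delta\|_1/4}d\mathfrak n\le(1+4/d)^{2d}\le e^8$. Combining these bounds with (A.14), the posterior satisfies

$$
E_*\exp\Big\{\tfrac\Lambda4\|\bar\delta\|_1+\tfrac c2n\rho(\|\bar\delta\|_2)\Big\}\le\exp\{\mathcal R\log n+Cs\log(d\vee n)\}.
$$

By Jensen's inequality and Lemma 4, $\nu_n\|\bar\delta\|_1+n\rho(\|\bar\delta\|_2)=o_P(\sqrt n)$. The second part of A7 then gives

$$
\|V\|^2\le Cn\|\bar\delta\|_2^2+C(\nu_n\|\bar\delta\|_1)^2/n=o_P(\sqrt n).
$$

This is A5, and Theorem 1 and Corollary 1 apply. $\square$

**Proof of Theorem 3.** Let $P_{\theta_0}$ be the law of one pair $(X,Y)$ and let $\hat P_k$ be the empirical law in stratum $k$. For small $\theta_*$, all the $\hat P_k$ lie in a fixed small neighborhood of the uniform law on $\{0,1\}^2$, except with probability $O(pe^{-cm})=o(1)$. We insert a smooth cutoff outside that neighborhood in the sampling expectations below. Its effect on the explicit calculations is exponentially small in $m$.

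*Step 1: expansions.* Given $\tilde\theta=t$, the stratum parameters $(b,g)$ are independent across strata, with densities proportional to $\exp\{m\hat P_k\ell(t,b,g)\}$. Let $\Psi_m(\hat P,t,\theta_0)$ and $D_m(\hat P,t)$ be the means of $\hat P\psi$ and $\hat P\partial_t\ell$ under such a density. Let $\bar\Psi_m(t,\theta_0)$ and $\bar D_m(t,\theta_0)$ be their sampling expectations.

The exponent is smooth and strictly concave, with a nondegenerate maximum in a compact set. Laplace's method (Wong, 2001, Chapter IX) therefore expands $\Psi_m$ and $D_m$ to every order in $1/m$, uniformly in their arguments and with smooth coefficients. Taylor expansion in $\hat P$ and the multinomial moment formulas do the same for $\bar\Psi_m$ and $\bar D_m$. Derivatives in the arguments are quantities of the same kind, multiplied by powers of $m$. They have uniform expansions too, so all expansions may be differentiated term by term.

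The leading term of $\bar D_m$ is the population profile score. It vanishes at $t=\theta_0$ and has negative derivative there. Hence $\bar D_m$ has a root $t_m(\theta_0)=\theta_0+O(1/m)$, which also has a differentiable expansion.

The marginal posterior of $\tilde\theta$ is log-concave, with logarithmic derivative $m\sum_kD_m(\hat P_k,t)$. This derivative is $O_P(\sqrt n)$ at $t_m$, and its slope is at most $-cn$ nearby. Thus

$$
\tilde\theta=t_m+O_P(n^{-1/2}).\tag{A.15}
$$

The posterior second moments of $(b,g)$ about their modes are $O(1/m)$, so also $\sum_j\min(|U_j|,1)=o_P(n)$.

*Step 2: the score.* We have $L'(\theta_0)=m\sum_k\hat P_k\psi$. By orthogonality, the gradient of $\hat P_k\psi$ at the conditional mode is $O(|\hat P_k-P_{\theta_0}|+|t-\theta_0|)$. This has three consequences.

1. Given the data and $\tilde\theta$, the variance of $L'(\theta_0)$ is at most $C\sum_k\{1+m|\hat P_k-P_{\theta_0}|^2+m(\tilde\theta-\theta_0)^2\}=o_P(n)$.
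2. We have $\partial_t\Psi_m=O(|\hat P-P_{\theta_0}|+|t-\theta_0|+1/m)$. By (A.15), replacing $\tilde\theta$ by $t_m$ in $m\sum_k\Psi_m$ costs $o_P(\sqrt n)$.
3. The gradient of $\Psi_m(\cdot,t_m,\theta_0)$ at $P_{\theta_0}$ is $\psi(0)+O(1/m)$. Hence $\Psi_m(\hat P_k,t_m,\theta_0)-\hat P_k\psi(0)$ has variance $O(m^{-2})$.

With $c_m(\theta_0)=\bar\Psi_m(t_m(\theta_0),\theta_0)$, it follows that

$$
L'(\theta_0)=\sum_j\psi_j(0)+nc_m(\theta_0)+o_P(\sqrt n).\tag{A.16}
$$

Compare (A.16) with (A.13) along $m\asymp n^{1/3}$, where A2 holds. The coefficients of $m^0$ and $m^{-1}$ in $c_m$ must vanish, so

$$
c_m(\theta_0)=c^*(\theta_0)m^{-2}+O(m^{-3}).
$$

*Step 3: the coefficient is not zero.* We differentiate at $t=\theta_0=0$. In one stratum, let $\bar x,\bar y$ be the sample means. Put $v_x=\bar x(1-\bar x)$, $v_y=\bar y(1-\bar y)$ and $T=\sum(X-\bar x)(Y-\bar y)$.

At $t=0$, the variables $\pi=\mu(g)$ and $\bar\mu=\mu(b)$ are independent Beta variables. Their means are $\bar x,\bar y$ and their variances are $v_x/(m+1)$, $v_y/(m+1)$. To first order in $(t,\theta_0)$, the law of $\bar\mu$ is tilted by $\exp(-tm\bar x\bar\mu)$, and

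$$
\begin{aligned}
\psi={}&(X-\pi)(Y-\bar\mu)-t\,\pi(1-\pi)(1-2\bar\mu)(Y-\bar\mu)\\
&-\bar\mu(1-\bar\mu)(X-\pi)\{\theta_0(X-\pi)+t\pi\}.
\end{aligned}
$$

Summed over the stratum, the first term has posterior mean $T$, regardless of the tilt. The other two have means $-2t$ and $t-(m+2)\theta_0$, each multiplied by $m^2v_xv_y/(m+1)^2$. Treating $\partial_t\ell=X\{Y-\mu(tX+b)\}$ in the same way, we obtain, to first order,

$$
mD_m=T-\frac{m^2v_xv_y}{m+1}\,t,\qquad m\Psi_m=T-\frac{m^2v_xv_y}{(m+1)^2}\{t+(m+2)\theta_0\}.
$$

Now $ET=(m-1)\theta_0/16$ to first order, and $E(v_xv_y)=(m-1)^2/(16m^2)$ at $\theta_0=0$. Up to exponentially small errors, this gives

$$
t_m'(0)=\frac{m+1}{m-1},\qquad c_m'(0)=\frac{m-1}{8m(m+1)^2}.
$$

Thus the coefficient of $1/m$ in $t_m$ has derivative $2$ at zero, and $c^*$ has derivative $1/8$. Both coefficients are therefore nonzero for all sufficiently small $\theta_0\ne0$.

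Part 1 now follows from (A.15). Part 2 follows from (A.16) and Lemma 5, since $n\sigma_n^2$ is a positive constant in this design. Finally, $\sqrt n/m^2=p^2/n^{3/2}$, which gives the threshold $n^{3/4}$. $\square$
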